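# Server Drift with Bounded Iterates Saves at Most One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In PROCRASTINATOR (Avdiukhin et al., 2021), clients that hear nothing from the server keep moving the shared model in the last announced direction. One broadcast thus buys gradients along a whole ray. We ask how many broadcasts this can save on smooth nonconvex objectives in fixed dimension, under any choice of triggers and directions.

We show that if the iterates stay in a ball of polynomial radius, every query lower bound for finding stationary points in dimension $d$ is a broadcast lower bound in dimension $d+1$, up to logarithmic factors. The proof places an arbitrary objective on a wrinkled surface that no line can follow. For approximate local minima we also prove the converse, so there drift saves exactly one dimension. Combining the reduction with known query bounds and matching protocols, we find that the optimal exponent of $1/\varepsilon$ in the broadcast count of such deterministic protocols is $0$ in dimension two, $1$ in dimension three, and $2$ from dimension five on. For randomized protocols it is $2$ from dimension seven on.

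## 1. Introduction

When many devices train one model over a slow network, every message from the server has to reach all of them. The number of broadcasts is then a cost of its own. We study this cost for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f=\frac1N\sum_{i=1}^N f_i ,$$

where client $i$ can sample stochastic gradients of $f_i$.

Avdiukhin et al. (2021) reduce broadcasts with a *server drift*. The server announces a point $x$ and a direction $u$. Until it speaks again, all clients repeat the update

$$x^{(t+1)}=x^{(t)}-\gamma u \tag{1}$$

and keep computing gradients at the shared iterate. Their method, PROCRASTINATOR, reaches an average squared gradient norm of $O(1/\sqrt{NT}+T^{-2/3})$ after $T$ iterations. Its savings in broadcasts are shown by experiment.

How far could better triggers and directions take these savings? Query lower bounds do not directly answer this, because silent iterations are free. With a slow drift the clients can scan a line, average out the noise, and locate the minimum on it. In this paper we bound what that ability is worth.

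### 1.1. Related Works

**(i) Skipping communication.** LAG (Chen et al., 2018) and LENA (Shokri Ghadikolaei et al., 2021) let clients skip uploads, and PROCRASTINATOR extends the drift of LENA to the downlink. Woodworth et al. (2021) prove lower bounds for convex problems with a fixed communication schedule.

**(ii) Lower bounds in high dimension.** Carmon et al. (2020) show that finding an $\varepsilon$-stationary point takes $\Omega(\varepsilon^{-2})$ queries. Zhou et al. (2025) extend this to rounds of polynomially many queries. In both results the dimension grows polynomially with $1/\varepsilon$.

**(iii) Fixed dimension.** Following Vavasis (1993), Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) developed algorithms that trap the gradient flow. The latter paper settles the deterministic query complexity in the plane.

The closest results are two recent preprints. Zhou, Liu and Suzuki (2026) prove an $\Omega(\varepsilon^{-2})$ lower bound in dimension seven, and [FD] shows that the randomized query exponent first equals two in dimension six. These papers charge for each evaluated point. Our reduction takes such bounds as black boxes and extends them to protocols that pay once for a whole line or subspace.

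### 1.2. Our contributions

Our main contribution is a reduction from point queries to broadcasts.

**Theorem 1 (Informal, see Theorems 6 and 8).** *Fix $d$, and consider methods that stay in a ball of radius $\mathrm{poly}(1/\varepsilon)$. Suppose a drift protocol finds approximate stationary points of smooth functions on $\mathbb R^{d+1}$ with $R$ broadcasts. Then $O((R+1)\log^4(1/\varepsilon))$ function values suffice to find them on $\mathbb R^d$. For approximate local minima there are reductions in both directions, with polylogarithmic overhead. Accuracy parameters change by constant factors.*

More generally, if the iterates between two broadcasts may range over a $k$-dimensional affine subspace, the same holds with $d+k$ in place of $d+1$. Section 4 derives broadcast counts from this.

Placing a hard function on a hyperplane would not prove the theorem, since one line in the hyperplane reads it at many places. There is a second difficulty: the objective must stay smooth, so it cannot be hidden abruptly off the surface. We handle the first difficulty with a surface that is wrinkled at every scale. We handle the second by showing, at distance $s$ from the surface, only a version of the function sampled at resolution $s$.

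Several ingredients are borrowed. Tying resolution to distance is the idea of Whitney's (1934) extension theorem. The surface is modelled on the unpredictable paths of Häggström and Mossel (1998); Bubeck and Mikulincer (2020) used paths of this kind in a stationarity lower bound. We analyze it by local nondeterminism (Berman, 1973). Random sets that meet all tubes sparsely appear in Shmerkin and Suomala (2015). The converse uses the regularization of Lasry and Lions (1986).

## 2. Preliminaries

All methods start at $0$. Constants $C,c>0$ depend only on the dimensions and may change between occurrences.

**Assumption A.** *The objective belongs to the class $\mathcal F_n$ of functions $f:\mathbb R^n\to\mathbb R$ with $1$-Lipschitz gradient and $f(0)-\inf f\le1$.*

Smoothness $L$ and initial gap $F$ reduce to this case by rescaling, which replaces $\varepsilon$ by $\varepsilon/\sqrt{LF}$.

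**Assumption B.** *Each oracle call uses fresh randomness and returns $\mathbf g_i(x)$ with $\mathbb E\,\mathbf g_i(x)=\nabla f_i(x)$ and $\mathbb E\|\mathbf g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.*

Our lower bounds use identical clients with exact gradients, so they hold under any bound on noise or heterogeneity. Our upper bounds need no bound on heterogeneity.

**Goals.** A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. For $r\ge\varepsilon$, it is an *$(\varepsilon,r)$-local minimum* if $f\ge f(x)-\varepsilon^2/2$ on the closed ball $B(x,r)$. Under Assumption A the second property implies the first.

**Protocols.** A *$k$-flat* is an affine subspace of dimension at most $k$. In a *rank-$k$ protocol*, all clients call their oracles at one shared iterate, which is $0$ until the first broadcast. They may upload anything at any time. A broadcast may carry any information, and it fixes a *schedule*: a sequence of iterates in a $k$-flat, followed until the next broadcast. After finitely many iterations the server outputs a point.

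Rule (1) has rank one, and so does PROCRASTINATOR for every choice of thresholds. Local SGD, whose clients hold different iterates, is outside the model.

**Query algorithms.** A *query algorithm* adaptively asks for exact values and gradients at single points.

A method has *radius* $\rho$ if its iterates or queries, and its output, lie in $B(0,\rho)$. It is *deterministic* if it uses no coins of its own. Our bounds on broadcasts and queries apply to every run.

## 3. Construction and Analysis

### 3.1. Construction

Let $n=d+k$ with $d,k\ge1$, and write $x=(z,w)\in\mathbb R^d\times\mathbb R^k$. We turn a smooth function $\phi(z)$ into a smooth function $f(z,w)$. The proofs for Sections 3.1 and 3.2 are in Appendix A.

We first need coarse versions of $\phi$. Let $b$ be the centered tensor-product cubic B-spline on $\mathbb R^d$. It is $C^2$, positive on $(-2,2)^d$ and zero elsewhere. Its integer translates satisfy $\sum_a b(z-a)=1$ and $\sum_a a\,b(z-a)=z$.

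**Lemma 2.** *Let $\phi$ be $2$-smooth, let $s>0$, and let $|v_a-\phi(sa)|\le s^2$ for all $a\in\mathbb Z^d$. Then $\hat\phi(z)=\sum_a v_a\,b(z/s-a)$ satisfies*
$$|\hat\phi-\phi|\le Cs^2,\qquad \|\nabla\hat\phi-\nabla\phi\|\le Cs,\qquad \|\nabla^2\hat\phi\|\le C .$$

Write $\phi_j$ for this spline when $s=2^j$ and $v_a=\phi(sa)$.

The next lemma gives the surface, which is the graph of a map $h$, together with coarse versions of it.

**Lemma 3.** *For every integer $m\ge2$ there are $C^2$ maps $h=h_0,h_1,\dots,h_m:\mathbb R^d\to\mathbb R^k$, with $h(0)=0$ and $h_m$ constant, such that:*

*(i) $\|Dh_j\|\le1$, $\|D^2h_j\|\le C2^{-j}$ and $\|h_j-h_{j+1}\|\le2^j/100$ everywhere.*

*(ii) For every $k$-flat $\Gamma$ and every $0\le j\le m$, the set*
$$\{(z,w)\in\Gamma\cap B(0,2^m):\ \|w-h(z)\|\le2^{j+1}\}$$
*is covered by $Cm^{k+2}$ balls of radius $C2^j$.*

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[3/2,\infty)$, and has $|\chi'|\le3$. For a large constant $\Lambda$, put

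$$e_j=w-h_j(z),\qquad \chi_j=\chi(2^{-j}\|e_j\|),\qquad P_j=\phi_j(z)+\Lambda\|e_j\|^2 .$$

The *lift* of $\phi$ is

$$f=P_m+\sum_{j=0}^{m-1}\chi_j\,(P_j-P_{j+1}). \tag{2}$$

### 3.2. Lower Bound Analysis

Let $\tau(x)=\|w-h(z)\|$. Near the surface the lift resembles $\phi$. Elsewhere it slopes towards the surface.

**Lemma 4.** *There is a constant $\Lambda$ such that the lift of every $1$-smooth $\phi$ has the following properties.*

*(a) It is $C$-smooth, and $f(z,w)\ge\phi(z)-C$ everywhere.*

*(b) If $\tau(x)<1.7$, then $|f(x)-\phi(z)|\le C$ and $\|\nabla f(x)-(\nabla\phi(z),0)\|\le C$.*

*(c) If $\tau(x)\ge1.7$, then $\langle\nabla f(x),\nu\rangle\ge2$ for the unit vector $\nu=(0,e_0/\tau)$.*

At distance about $2^j$ from the surface, only $\phi_j$ and $\phi_{j+1}$ enter (2). Lemma 3 therefore limits what a flat can reveal.

**Lemma 5.** *For every $k$-flat $\Gamma$ there is a set $Z(\Gamma)\subset\mathbb R^d$, independent of $\phi$, of at most $Cm^{k+3}$ points of norm at most $C2^m$, such that the values of $\phi$ on $Z(\Gamma)$ determine $f$ and $\nabla f$ on all of $\Gamma\cap B(0,2^m)$.*

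A query algorithm can now run a protocol on the lift, asking for one batch $Z(\Gamma)$ per broadcast. After rescaling, this gives the main theorem. From here on, $0<\varepsilon\le1\le\rho$ and $\ell=\log_2(2\rho/\varepsilon)$.

**Theorem 6.** *There is $C=C(d,k)$ with the following property. Suppose a rank-$k$ protocol of radius $\rho$ uses at most $R$ broadcasts. Suppose that, with identical clients and exact gradients, it finds an $(\varepsilon/C)$-stationary point of every $f\in\mathcal F_{d+k}$ with probability at least $p$.*

*Then a query algorithm of radius $C\rho$ finds an $\varepsilon$-stationary point of every $\phi\in\mathcal F_d$ with probability at least $p$, using at most*
$$C(R+1)\,\ell^{\,k+3}$$
*function values. It is deterministic if the protocol is.*

*For $r\ge\varepsilon$, the same holds with $(\varepsilon/C,Cr)$-local minima in the hypothesis and $(\varepsilon,r)$-local minima in the conclusion.*

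The simulation knows $f$ and $\nabla f$ on the whole flat inside the ball. Hence the theorem also covers exact line searches and subspace searches within that ball.

### 3.3. Converse

In the other direction, clients can recover function values by integrating their gradients while the server is silent. The proofs for this subsection are in Appendix B.

**Lemma 7.** *Let Assumptions A and B hold, let $Y$ be a finite subset of a $k$-flat, and let $\eta,\beta>0$. With two broadcasts, and two uploads per client, the server obtains estimates of $f(y)-f(0)$ for $y\in Y$ that are all within $\eta$ with probability at least $1-\beta$. The iterates stay in the convex hull of $Y\cup\{0\}$. If $Y$ is an arithmetic progression, both schedules have the form (1).*

The server can thus minimize over $k$ coordinates. The resulting function of $d$ variables has ridges, so we smooth it. Smoothing can create stationary points on the ridges, but we show that it creates no false local minima.

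**Theorem 8.** *There is $C=C(d,k)$ with the following property. Let $\varepsilon\le r\le\rho$. Suppose a query algorithm of radius $\rho$ uses at most $Q$ queries and finds an $(\varepsilon/C,4r)$-local minimum of every function in $\mathcal F_d$ with probability at least $p$.*

*Then for every $p'<p$, under Assumptions A and B, a rank-$k$ protocol of radius $C\rho^3/\varepsilon^2$ finds an $(\varepsilon,r)$-local minimum on $\mathbb R^{d+k}$ with probability at least $p'$, using at most $C(Q+1)\,\ell^{\,d}$ broadcasts.*

For stationary points and small $d$ we adapt the parallel trap of Hollender and Zampetakis (2023).

**Proposition 9.** *Under Assumptions A and B, for every $p<1$, a deterministic rank-$k$ protocol of radius $O(1/\varepsilon)$ finds an $\varepsilon$-stationary point with probability at least $p$, using $O(\log(2/\varepsilon))$ broadcasts if $n=k+1$ and $O(1/\varepsilon)$ broadcasts if $n=k+2$.*

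For $k=1$, both results use only the update (1). Neither tries to keep the number of silent iterations small.

## 4. Broadcast Counts

We apply Theorem 6 to the following known bounds for finding $\varepsilon$-stationary points in $\mathcal F_d$ with value-and-gradient queries.

- For $d=2$, deterministic algorithms need $\Omega(1/\varepsilon)$ queries (Hollender and Zampetakis, 2023, Theorem 3.2). Their instances are $1$-smooth and bounded by $1$, so halving them puts them in $\mathcal F_2$.
- For $d\ge4$, the optimal deterministic exponent of $1/\varepsilon$ is $2$ [FD].
- For $d=3$, the optimal randomized exponent is $\theta_*=(\sqrt{13}-1)/2>1.3$. For $d\ge6$, randomized algorithms need $\tilde\Omega(\varepsilon^{-2})$ queries [FD].

The last item counts queries in worst-case expectation. It applies here because stationarity can be checked with one query, so an algorithm with success probability $1/2$ can be repeated until it succeeds.

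Fix $N$ and $\sigma$. The *broadcast exponent* is the infimum of all $\theta\ge0$ for which rank-$k$ protocols of radius $\mathrm{poly}(1/\varepsilon)$, with $O(\varepsilon^{-\theta})$ broadcasts, find an $\varepsilon$-stationary point on every instance with probability at least $1/2$. It is at most $2$, by gradient descent with large minibatches and no drift.

**Corollary 10.** *Under Assumptions A and B, the broadcast exponents are as follows.*

| $n-k$ | $n$ for rule (1) | Deterministic | Randomized |
|---|---|---|---|
| $1$ | $2$ | $0$ | $0$ |
| $2$ | $3$ | $1$ | at most $1$ |
| $3$ | $4$ | at least $\theta_*$ | at least $\theta_*$ |
| $4,5$ | $5,6$ | $2$ | at least $\theta_*$ |
| $\ge6$ | $\ge7$ | $2$ | $2$ |

*Proof.* Proposition 9 gives the upper bounds in the first two rows. The lower bounds follow from Theorem 6 and the cited results, since $\ell=O(\log(2/\varepsilon))$. Query lower bounds pass to higher dimensions by adding unused variables. ∎

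In dimension three, drift gives a polynomial saving: $O(1/\varepsilon)$ broadcasts suffice, while protocols without drift have exponent at least $\theta_*$. So the loss of one dimension in Theorem 6 cannot be removed.

From dimension seven on, the worst-case saving is at most polylogarithmic. Suppose a rank-one protocol of radius $\mathrm{poly}(NT)$ guarantees
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^{(t)})\|^2=O(1/\sqrt{NT}),$$
the leading term in the rate of Avdiukhin et al. By Markov's inequality, a random iterate is $O((NT)^{-1/4})$-stationary with probability at least $1/2$. The protocol therefore needs $\tilde\Omega(\sqrt{NT})$ broadcasts in the worst case. For $T\ge N$ and constant $\sigma$, minibatch SGD meets the same guarantee with $O(\sqrt{NT})$ broadcasts.

## 5. Conclusion

For protocols of polynomial radius in fixed dimension, drifting along a line saves at most one dimension, up to logarithmic factors. For approximate local minima it saves exactly one.

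Two questions remain. We have not proved the converse for stationary points in general, so we do not claim that seven is the least dimension with randomized broadcast exponent two. We also do not know whether the radius restriction can be dropped, although it enters only through $\log\rho$.

## References

Avdiukhin, D., Ivkin, N., Stich, S. U., and Braverman, V. Bi-directional adaptive communication for heterogenous distributed learning. *FL-ICML Workshop*, 2021.

Berman, S. M. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*, 23, 1973.

Bubeck, S. and Mikulincer, D. How to trap a gradient flow. *COLT*, 2020.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.

Chen, T., Giannakis, G., Sun, T., and Yin, W. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

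[FD] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959.

Häggström, O. and Mossel, E. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Ann. Probab.*, 26, 1998.

Hollender, A. and Zampetakis, M. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023. arXiv:2310.09157.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

Shmerkin, P. and Suomala, V. Sets which are not tube null and intersection properties of random measures. *J. London Math. Soc.*, 91, 2015.

Shokri Ghadikolaei, H., Stich, S., and Jaggi, M. LENA: Communication-efficient distributed learning with self-triggered gradient uploads. *AISTATS*, 2021.

Vavasis, S. A. Black-box complexity of local minimization. *SIAM J. Optim.*, 3, 1993.

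Whitney, H. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36, 1934.

Woodworth, B., Bullins, B., Shamir, O., and Srebro, N. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

Zhou, H., Han, A., Takeda, A., and Sugiyama, M. The adaptive complexity of finding a stationary point. *COLT*, 2025.

Zhou, H., Liu, C., and Suzuki, T. Gradient descent is optimal for nonconvex optimization when $d\ge7$. Preprint, arXiv:2612.39689, 2026.

## A. Lower Bound Proof

### A.1. Splines and the Surface

**Proof of Lemma 2.** Fix $z_0$, and let $A$ be the first-order Taylor polynomial of $\phi$ at $z_0$. The spline reproduces affine functions, so
$$\hat\phi(z)-A(z)=\sum_a\big(v_a-A(sa)\big)\,b(z/s-a).$$
At most $5^d$ terms are nonzero near $z_0$, and their coefficients are at most $Cs^2$ in absolute value. Evaluating this identity and its first two derivatives at $z_0$ gives the three bounds. ∎

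**Proof of Lemma 3.** Let $\xi_{l,a}$ be independent and uniform on $[-1,1]^k$, for $0\le l<m$ and $a\in\mathbb Z^d$. Put
$$H_j(z)=\frac{\kappa}{m}\sum_{l=j}^{m-1}2^l\sum_a\xi_{l,a}\,b(2^{-l}z-a),\qquad H_m=0 .$$
The term of index $l$ has norm at most $C\kappa2^l/m$, first derivative at most $C\kappa/m$, and second derivative at most $C\kappa2^{-l}/m$. So (i) holds for every outcome if $\kappa$ is a small constant.

We will take $h_j=H_j-H_0(0)$. Since $\|H_0(0)\|\le2^m$, it suffices to find an outcome for which (ii) holds with $H_0$ in place of $h$ and with the ball $B=B(0,2^{m+1})$.

*Reducing to finitely many flats.* The part of a $k$-flat inside $B$ lies in a set $\{x_0+\sum_{i\le k}\lambda_iu_i:|\lambda_i|\le1\}$ with $\|x_0\|,\|u_i\|\le2^{m+2}$. Rounding these $k+1$ vectors to integer vectors moves each point by at most $C$. Hence there is a family $\mathcal G$ of at most $2^{Cm}$ $k$-flats such that the part of any $k$-flat inside $B$ lies within distance $C$ of one member.

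Fix $\Gamma\in\mathcal G$ and $s=2^j$. Let $\mathcal N$ consist of the points of $s\mathbb Z^n$ that have norm at most $C_12^m$ and lie within $C_1s$ of $\Gamma$. By a volume comparison,
$$|\mathcal N\cap B(x,r)|\le C(1+r/s)^k\quad\text{for all }x,r. \tag{3}$$
Call $(z,w)$ *close* if $\|w-H_0(z)\|\le C_1s$, and let $X$ count the close points of $\mathcal N$.

Take $C_1$ large. For any flat approximated by $\Gamma$, the lattice point nearest to a point of the set in (ii) is then a close point of $\mathcal N$. So it suffices to show that $X\le Cm^{k+2}$ for all $\Gamma\in\mathcal G$ and all $j$ simultaneously.

*Adding one close point.* Let $x_1,\dots,x_J\in\mathcal N$, with $x_i=(z_i,w_i)$. Put
$$D=\min\Big\{2^m,\ s+\min_{i<J}\|x_J-x_i\|\Big\},$$
where $D=2^m$ if $J=1$. We claim that
$$\Pr[x_1,\dots,x_J\text{ close}]\le(Cms/D)^k\,\Pr[x_1,\dots,x_{J-1}\text{ close}]. \tag{4}$$

This is trivial if $D\le C_2s$ for a large constant $C_2$, or if the left side is zero. Otherwise all the points are close in some outcome. Since $H_0$ is $1$-Lipschitz, this gives $\|x_J-x_i\|\le2\|z_J-z_i\|+2C_1s$. Hence $\|z_J-z_i\|\ge D/4$ for all $i<J$.

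Let $l$ be the largest integer with $2^l\le D/(12\sqrt d)$, so that $0\le l<m$. Let $a\in\mathbb Z^d$ be nearest to $2^{-l}z_J$. The bump $b(2^{-l}z-a)$ is at least $c$ at $z_J$. It vanishes beyond distance $2.5\sqrt d\,2^l<D/4$ from $z_J$, and so at every earlier $z_i$.

Condition on all coefficients except $\xi_{l,a}$. This decides whether $x_1,\dots,x_{J-1}$ are close. It leaves $H_0(z_J)$ uniform on a cube in $\mathbb R^k$ of side at least $cD/m$. This proves (4).

*Moments.* We have $D^{-k}\le2^{-mk}+\sum_{i<J}(s+\|x_J-x_i\|)^{-k}$. Summing (3) over $O(m)$ dyadic shells around each $x_i$ gives
$$\sum_{x_J\in\mathcal N}(s/D)^k\le CmJ .$$
By (4) and induction, $\mathbb EX^J\le(C_3m^{k+1}J)^J$. Markov's inequality gives
$$\Pr[X\ge2C_3m^{k+1}J]\le2^{-J}.$$
Choose $J=O(m)$ with $2^J>(m+1)|\mathcal G|$. A union bound over $\Gamma$ and $j$ gives the required outcome. ∎

### A.2. The Lift

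**Proof of Lemma 4.** Lemma 3(i) gives $\|e_j-e_0\|\le2^j/100$. So $\chi_j=1$ where $\tau\le0.99\cdot2^j$, and $\chi_j=0$ where $\tau\ge1.51\cdot2^j$. It also gives $\|\nabla\chi_j\|\le C2^{-j}$ and $\|\nabla^2\chi_j\|\le C4^{-j}$.

Split $\mathbb R^n$ into layers:

- layer $0$ is $\{\tau<1.7\}$;
- layer $j$, for $0<j<m$, is $\{0.85\cdot2^j\le\tau<1.7\cdot2^j\}$;
- layer $m$ is $\{\tau\ge0.85\cdot2^m\}$.

Near a point of layer $j$ we have $\chi_i=0$ for $i<j$ and $\chi_i=1$ for $i>j$. For $j<m$, the sum (2) therefore telescopes to $f=G+\Lambda W$, where
$$G=\chi_j\phi_j+(1-\chi_j)\phi_{j+1},\qquad W=\chi_j\|e_j\|^2+(1-\chi_j)\|e_{j+1}\|^2. \tag{5}$$
In layer $m$ the same holds with $G=\phi_m$ and $W=\|e_m\|^2$.

*Bounding $G$.* By Lemma 2, the difference $\phi_j-\phi_{j+1}$ has size at most $C4^j$ and gradient at most $C2^j$. In layer $j$, Lemma 2 and the product rule give
$$|G-\phi|\le C_4\,4^j,\qquad\|\nabla G-(\nabla\phi,0)\|\le C_4\,2^j,\qquad\|\nabla^2G\|\le C_4. \tag{6}$$
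The constant $C_4$ does not depend on $\Lambda$.

*Bounding $W$ from above.* In layer $j<m$, both $\|e_j\|$ and $\|e_{j+1}\|$ are at most $1.72\cdot2^j$. By Lemma 3(i), their squares have gradient at most $C2^j$ and Hessian at most $C$. Hence
$$W\le C4^j,\qquad\|\nabla W\|\le C2^j,\qquad\|\nabla^2W\|\le C .$$
In layer $m$ the Hessian bound holds because $h_m$ is constant. Together with (6), this proves smoothness and (b).

*Bounding $W$ from below.* Let $0<j<m$. For $i\in\{j,j+1\}$ we have
$$\langle e_i,e_0/\tau\rangle\ge\tau-0.02\cdot2^j\ge0.83\cdot2^j .$$
Thus $W\ge4^j/2$ and $\partial_\nu\|e_i\|^2\ge1.66\cdot2^j$. Also $|\partial_\nu\chi_j|\le3\cdot2^{-j}$ and $\big|\|e_j\|^2-\|e_{j+1}\|^2\big|\le0.04\cdot4^j$. Therefore
$$\partial_\nu W\ge(1.66-0.12)\,2^j\ge2^j .$$
The bounds $W\ge4^j/2$ and $\partial_\nu W\ge2^j$ also hold for $j=m$, where there is no cutoff term.

Take $\Lambda=2C_4+1$. In every layer $j\ge1$ we get $f\ge\phi$ and $\partial_\nu f\ge(\Lambda-C_4)2^j\ge2$. This proves (c), and together with (b) it proves the rest of (a). ∎

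**Proof of Lemma 5.** For $j<m$, Lemma 3(ii) covers the part of $\Gamma\cap B(0,2^m)$ in layer $j$ by $Cm^{k+2}$ balls of radius $C2^j$. By (5), the values and gradients of $f$ in that layer depend on $\phi$ only through $\phi_j$ and $\phi_{j+1}$. On each ball these two splines involve at most $C$ values of $\phi$.

In layer $m$ only $\phi_m$ enters, and on $B(0,2^m)$ it involves at most $C$ values. Let $Z(\Gamma)$ consist of all these nodes, over all $m+1$ layers. ∎

**Proof of Theorem 6.** Let $C_5\ge1$ be the constant of Lemma 4. Put
$$K=2C_5+1,\qquad s=\frac{\varepsilon}{2K},\qquad m=\lceil\log_2(\rho/s)\rceil=O(\ell).$$
Given $\phi\in\mathcal F_d$, the function $\bar\phi(z)=\phi(sz)/s^2$ is $1$-smooth. Let $\bar f$ be its lift, and let $f(x)=s^2\bar f(x/s)/K$.

Since $h(0)=0$, parts (a) and (b) of Lemma 4 show that $f$ is $1$-smooth and that $f(0)-\inf f\le(1+2C_5s^2)/K\le1$. So $f\in\mathcal F_{d+k}$.

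Run the protocol with $f_i=f$ for all $i$. Its iterates lie in $B(0,\rho)$ and in at most $R+1$ flats, each known before it is visited. By Lemma 5, the run can be simulated exactly from $C(R+1)m^{k+3}$ values of $\phi$ at points of norm at most $C\rho$. When the protocol outputs $x=(z,w)$, return $z$. Write $\bar x=x/s$ and $\bar z=z/s$.

*Stationary points.* For large $C$, success implies $\|\nabla f(x)\|\le s/K$, that is, $\|\nabla\bar f(\bar x)\|\le1$. Lemma 4(c) forces $\tau(\bar x)<1.7$. Lemma 4(b) then gives $\|\nabla\phi(z)\|\le(C_5+1)s\le\varepsilon$.

*Local minima.* Let $\bar r=r/s\ge1$. For large $C$, success implies $\bar f\ge\bar f(\bar x)-1$ on $B(\bar x,5\bar r)$. If $\tau(\bar x)\ge2.7$, a unit step along $-\nu$ would lower $\bar f$ by at least $2$, by Lemma 4(c). So $\tau(\bar x)<2.7$.

For $y\in B(\bar z,\bar r)$, the point $(y,h(y))$ is then within $2\bar r+2.7\le5\bar r$ of $\bar x$. Hence
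$$\bar\phi(y)\ge\bar f(y,h(y))-C_5\ge\bar f(\bar x)-1-C_5\ge\bar\phi(\bar z)-K .$$
Since $Ks^2\le\varepsilon^2/2$, the point $z$ is an $(\varepsilon,r)$-local minimum of $\phi$. ∎

## B. Upper Bound Proofs

We normalize $f(0)=0$. Then $f\ge-1$ and $\|\nabla f(0)\|\le\sqrt2$.

### B.1. Function Values

**Proof of Lemma 7.** The first schedule runs along the segment from $0$ to the first point of $Y$. The second runs along the polygon through the points of $Y$ in order. Each segment is divided into $M$ equal steps.

Each client sums the inner products of its stochastic gradients with the corresponding steps. It records the partial sums at the points of $Y$ and uploads them at the end of each schedule. The server adds the sums from the two schedules and averages over clients.

Let $S$ be the sum of the squared segment lengths. Since $f$ is $1$-smooth, each estimate has bias at most $S/(2M)$. By Assumption B, its variance is at most $\sigma^2S/M$. For large $M$, Chebyshev's inequality and a union bound over $Y$ finish the proof. ∎

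Accuracy and confidence cost no broadcasts. Below we choose $\beta$ so small that all estimates are accurate at once with the required probability.

### B.2. Local Minima

**Proof of Theorem 8.** Put $\delta=\varepsilon^2/8$ and $\mu=c(\varepsilon/\rho)^4$ for a small constant $c$. Define
$$q(y)=\min_w\{f(y,w)+\mu\|w\|^2\},\qquad \phi(z)=\max_y\{q(y)-\|y-z\|^2\}.$$

*Smoothness.* We have $-1\le q(y)\le\sqrt2\|y\|+\frac12\|y\|^2$. The function $\psi=\frac12\|\cdot\|^2-q$ is a supremum of convex functions, so it is convex. The objective defining $\phi(z)$ is therefore $1$-strongly concave, and
$$\phi(z)=\|z\|^2-\min_y\{\psi(y)+\tfrac12\|y-2z\|^2\}.$$
Its maximizer is $y^*=\mathrm{prox}_\psi(2z)$, and $\nabla\phi(z)=2(y^*-z)$. The map $2\,\mathrm{prox}_\psi-\mathrm{Id}$ is nonexpansive, so $\phi$ is $2$-smooth.

Moreover $\phi\ge q\ge-1$ and $\phi(0)\le1$. It follows that $\|\nabla\phi(0)\|\le\sqrt8$ and $\|y^*\|\le2\|z\|+2$.

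*Evaluating $q$.* For $\|y\|\le C\rho$, every $w$ that attains $q(y)$ within $\delta$ satisfies
$$\mu\|w\|^2\le C\rho^2. \tag{7}$$
Apply Lemma 7 to a fine uniform grid in the flat $\{y\}\times\mathbb R^k$ covering this range. Two broadcasts give $q(y)$ to any desired accuracy, together with such a point $w$. The iterates have norm at most $C\rho^3/\varepsilon^2$.

*Evaluating $\phi$.* For $\|z\|\le C\rho$, we must maximize a concave function over a cube of side $C\rho$. The function is bounded by $C\rho^2$ on the doubled cube, so it is $C\rho$-Lipschitz on the cube.

In one variable, use ternary search with evaluation error $\eta$. By concavity, discarding the outer third next to the lower estimate loses at most $2\eta$. So $2J+1$ evaluations give the maximum within $(2J+1)\eta+C\rho^2(2/3)^J$.

Partial maximization preserves concavity and the Lipschitz constant, so the search can be nested over the $d$ coordinates. This uses $(2J+1)^d$ evaluations of $q$ and has error at most
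$$(2J+1)^d\big(\eta+C\rho^2(2/3)^J\big).$$
Let $s$ be a small constant multiple of $\varepsilon$. With $J=O(\ell)$ and small $\eta$, we obtain $\phi(z)$ within $s^2$ using $O(\ell^d)$ broadcasts.

*Running the query algorithm.* Let $\hat\phi$ be the spline of Lemma 2 at scale $s$. At the finitely many nodes that affect $B(0,\rho)$, its coefficients are the estimates just described. At the other nodes they are the exact values.

The server computes each estimate when it is first needed and stores it. Estimates use fresh oracle calls, so the run has the same distribution as if all were drawn in advance. When all are accurate, Lemma 2 gives $\hat\phi/C_6\in\mathcal F_d$ for a constant $C_6$.

The server runs the query algorithm on $\hat\phi/C_6$, stopping it if it exceeds its query budget or radius. Each query needs at most $5^d$ coefficients. Since $|\hat\phi-\phi|\le Cs^2$, with probability at least $p'$ the output $z$ satisfies
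$$\phi\ge\phi(z)-\delta\quad\text{on }B(z,4r). \tag{8}$$

*From $\phi$ to $q$.* We show that (8) implies $q\ge q(z)-\delta$ on $B(z,r)$.

Call $U=\alpha+\frac12\|\cdot-o\|^2$ a *cap with center $o$* if $U\ge q$ everywhere. Every cap satisfies $\phi(o)\le\alpha$, by the definition of $\phi$. A convex combination of caps is a cap, whose center is the same combination of the centers.

By strong concavity,
$$U_0=\phi(z)+\|\cdot-z\|^2-\tfrac12\|\cdot-y^*\|^2$$
is a cap. Its center is $o_0=2z-y^*$, and its minimum is at most $\phi(z)$. Applying (8) to a step of length $\sqrt\delta$ against the gradient gives $\|\nabla\phi(z)\|\le2\sqrt\delta$. So $\|o_0-z\|\le\sqrt\delta\le r$.

Fix $y\in B(z,r)$. A subgradient of $\psi$ at $y$ gives a cap $U_1$ with $U_1(y)=q(y)$. Let $o_1$ be its center. Every convex combination $U$ of $U_0$ and $U_1$ satisfies
$$U(y)\le U_0(y)\le\phi(z)+2r^2 .$$
If $o_1\notin B(z,4r)$, some such $U$ has its center $o$ at distance exactly $4r$ from $z$. Then
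$$\phi(o)\le U(y)-\tfrac12\|y-o\|^2\le\phi(z)-\tfrac52r^2,$$
which contradicts (8). So $o_1\in B(z,4r)$, and
$$q(y)=U_1(y)\ge\phi(o_1)\ge\phi(z)-\delta\ge q(z)-\delta .$$

*From $q$ to $f$.* With two more broadcasts, the server finds $w$ with $f(z,w)+\mu\|w\|^2\le q(z)+\delta$, and it outputs $(z,w)$. For $(y,w')$ within distance $r$ of the output,
$$f(y,w')\ge q(y)-\mu\|w'\|^2\ge f(z,w)-2\delta-\mu(2r\|w\|+r^2).$$
By (7) and $r\le\rho$, the last term is at most $C\sqrt\mu\,\rho^2+\mu\rho^2$. This is at most $\varepsilon^2/4$ for small $c$. Since $2\delta=\varepsilon^2/4$, the output is an $(\varepsilon,r)$-local minimum. ∎

### B.3. Stationary Points

**Proof of Proposition 9.** Let $d=n-k\in\{1,2\}$. Let $\hat f$ denote the estimates of Lemma 7, with accuracy $\eta$, and set $\hat f(0)=0$. We maintain a box $\mathcal B_i$, a point $x_i\in\mathcal B_i$ and a number $\lambda_i\le\varepsilon/2$ such that
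$$f(y)+\lambda_i\|y-x_i\|>\hat f(x_i)+\eta\quad\text{for all }y\in\partial\mathcal B_i. \tag{9}$$
For $\eta<1$, this holds with $\mathcal B_0=[-8/\varepsilon,8/\varepsilon]^n$, $x_0=0$ and $\lambda_0=\varepsilon/4$.

By (9), a minimizer of $f+\lambda_i\|\cdot-x_i\|$ over $\mathcal B_i$ is interior. So $\|\nabla f\|\le\varepsilon/2$ at that point. Let $a_i$ be the longest side of $\mathcal B_i$. Once $a_i<\varepsilon/(2\sqrt n)$, the point $x_i$ is $\varepsilon$-stationary, and we stop.

*One step.* Cut a longest side into thirds with two parallel sections. On each section place a uniform product grid, including its corners, whose cells have diameter at most $\delta_i$. Let $x_{i+1}$ minimize $\hat f(y)+\lambda_i\|y-x_i\|$ over the grid points and $x_i$.

By the triangle inequality, (9) remains true on $\partial\mathcal B_i$ with $x_{i+1}$ in place of $x_i$. For the same reason, every grid point $y$ satisfies
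$$f(y)+\lambda_i\|y-x_{i+1}\|\ge\hat f(x_{i+1})-\eta. \tag{10}$$

Remove the outer third that is farther from $x_{i+1}$. The new face is at distance at least $a_i/6$ from $x_{i+1}$. On that face, the left side of (10) has smoothness at most $1+6\lambda_i/a_i\le C$. Every point of the face is a convex combination of the vertices of its cell. So (10) holds on the whole face with a further loss of $C\delta_i^2$.

Hence (9) holds for the new box with $\lambda_{i+1}=\lambda_i+\omega_i$, provided that
$$\omega_ia_i/6>C\delta_i^2+2\eta. \tag{11}$$

*Parameters.* We always cut a longest side, so $a_i\varepsilon\le16(2/3)^{\lfloor i/n\rfloor}$. There are thus $O(\log(2/\varepsilon))$ steps. Take $\omega_i=c\,\varepsilon\sqrt{a_i\varepsilon}$, with $c$ so small that $\sum_i\omega_i\le\varepsilon/4$. Then (11) holds for $\delta_i=c'(a_i\varepsilon)^{3/4}$, if $c'$ and $\eta$ are small enough.

Each grid splits into $O((1+a_i/\delta_i)^{d-1})$ subgrids that lie in $k$-flats, and each subgrid costs two broadcasts. For $d=1$, the total is $O(\log(2/\varepsilon))$. For $d=2$, it is
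$$O\Big(\sum_i\big(1+(a_i\varepsilon)^{1/4}/\varepsilon\big)\Big)=O(1/\varepsilon).\qquad∎$$
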